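# Sharp Threshold for Support Union Recovery from Arbitrarily Many Regressions with Differently Distributed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate multi-response (MVMR) linear regression model consists of $K$ regressions in dimension $p$, each with $n$ samples and its own Gaussian design. We determine, as a function of $K$, the smallest $n$ at which the support union can be recovered by any method. The design covariances are unknown, with eigenvalues in $[1,\kappa]$, and each of the $s$ relevant variables has mean squared coefficient at least of order $1/s$. Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $L=\log s/\log(1/\rho)$. For $K\le e^{\sqrt s}$, the threshold is of order
$$\frac{s\log p}{K}+sK^{-1/L}+L .$$
For $e^{C\log^2 s}\le K\le e^s$, it equals $\log(s/\log K)/\log(1/\rho)$ up to an additive $O(\log\log s)$. Thus the known factor-$K$ saving from joint recovery ends at $n\asymp s$, and no polynomial number of tasks gives $n=o(s)$. Quasi-polynomially many tasks bring $n$ down to about $L$. Below $L$, each sample removed multiplies the logarithm of the required number of tasks by about $1/\rho$. In contrast, with known covariances, two samples per task and polynomially many tasks suffice.

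## 1. Introduction

In sparse linear regression one observes $Y=X\beta+W$, where $X\in\mathbb R^{n\times p}$ and $\beta$ has $s$ nonzero entries. For a well-conditioned Gaussian design, constant noise level and coefficients of size $s^{-1/2}$, finding the support takes on the order of $s\log(p-s)$ samples (Wainwright, 2009).

Several regressions that involve the same variables can be solved together. Obozinski et al. (2011) analyzed this for a common design matrix. In the MVMR model, every task has a design of its own:
$$Y^{(k)}=X^{(k)}\beta^{(k)}+W^{(k)},\qquad k=1,\dots,K. \tag{1}$$
Block-regularized estimators for (1) were studied by Jalali et al. (2010), Lounici et al. (2011), and Negahban and Wainwright (2011). Wang, Liang and Xing (2013) allowed the rows of $X^{(k)}$ to have a task-dependent covariance $\Sigma^{(k)}$ and found the threshold of the $l_1/l_2$-regularized Lasso. When the tasks share a support and have comparable coefficients, it is of order $s\log(p-s)/K$. Joint recovery therefore divides the sample size per task by $K$.

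That analysis concerns one estimator and treats $K$ as a constant. It leaves open how far additional tasks can replace samples within a task. The difficulty is that each new task brings a new unknown covariance matrix, which cannot be estimated when $n\ll s$. In this paper we answer the question for all estimators, from one task up to exponentially many.

### 1.1 Main Contributions

We prove an achievability theorem and a matching converse. Together they identify three ranges of $n$.

1. When $n$ is at least a large multiple of $s$, only the total sample size $nK$ matters.
2. When $L+C\le n\le s$, the critical number of tasks satisfies $K^{1/L}\asymp s/n$. The exponent $L$ is exact, including its dependence on $\kappa$. It is attained by an estimator whose running time is polynomial in the size of the data.
3. When $C\le n<L$, the critical number of tasks satisfies $\log K=s\rho^{\,n}(\log s)^{O(1)}$.

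The first range follows from standard arguments and is included to complete the picture. The second and third are the contribution of the paper. Both are governed by $\rho$, the convergence rate of the conjugate gradient method at condition number $\kappa$.

In the third range there are too few samples to estimate the usual polynomial approximation of a conditional covariance. Our estimator instead targets the squared conditional covariance multiplied by a positive weight. The weight depends on the spectrum of the design, and $n$ samples keep its logarithm of order $ns\rho^n$. Our converse randomizes the multiplicities of the eigenvalues and shows that this loss cannot be avoided.

### 1.2 Comparison to Previous Results

For standard Gaussian designs, Park et al. (2017) studied the information limits when $n>s$. Baron et al. (2009) showed that one sample per task suffices as $K\to\infty$. Ramesh et al. (2019, 2021) found that the critical number of tasks is of order $(s/n)^2\log p$ when $n<s/2$ and $n$ is at least logarithmically large. We show that unknown, task-dependent covariances replace the exponent $2$ by $L$, which grows with $s$ for every fixed $\kappa>1$. Wang and Honorio (2020) also allow few samples per task, but they estimate the support of a common vector of which the tasks are random perturbations.

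The closest techniques come from estimating the noise level of a single regression with unknown design covariance. Verzelen and Gassiat (2018) proved impossibility results for that problem. Kong and Valiant (2018) estimated the noise level with $n=o(p)$, using a polynomial approximation of the inverse covariance and U-statistics, and they also proved lower bounds.

Our Theorem 1(b) uses the idea of Kong and Valiant. Their error bound contains a factor $q^{O(q)}$ at degree $q$, and their lower bound contains an unspecified function of the accuracy. Here the accuracy is $1/s$, so we need bounds that are uniform in the degree. We also need distances small enough to remain small after $K$ repetitions. We know of no earlier counterpart to the third range.

The matrices $\Sigma^{(k)}$ are incidental parameters in the sense of Neyman and Scott (1948). Related identification questions, with fewer observations per unit than coefficients, are studied by Botosaru and Powell (2026).

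### 1.3 Relationship to Jointly Learning Multiple Markov Networks

One motivation for (1) is neighborhood selection in $K$ Gaussian Markov networks. Lemmas 5 and 6 below can be read directly in that setting. Each constructs two distributions over well-conditioned networks on at most $s+1$ nodes. A specified edge is always absent under the first. Under the second, it is present with probability at least $0.99$, with strength at least of order $s^{-1/2}$. The bounds in Theorem 2(b) and (c) therefore apply already to testing whether this one edge belongs to the union of the graphs.

## 2. Problem Formulation and Notations

In (1), the rows of $X^{(k)}\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N(0,\Sigma^{(k)})$, and $W^{(k)}\sim\mathcal N(0,\sigma_k^2I_n)$. All designs and noise vectors are independent. The parameters $(\Sigma^{(k)},\beta^{(k)},\sigma_k)$ are deterministic and unknown. The support union is $S=\bigcup_k\operatorname{supp}\beta^{(k)}$.

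Fix $\kappa>1$ and $\eta\in(0,1/5]$. We impose the following conditions.

**(A1)** The eigenvalues of every $\Sigma^{(k)}$ lie in $[1,\kappa]$.

**(A2)** Every response has variance $\beta^{(k)T}\Sigma^{(k)}\beta^{(k)}+\sigma_k^2\le\kappa$.

**(A3)** $|S|=s$, and $\frac1K\sum_k(\beta_j^{(k)})^2\ge\epsilon:=\eta/s$ for all $j\in S$.

Under (A1) and (A2), the order $1/s$ in (A3) is the largest possible. Throughout, $2s\le p\le e^s$ and $s$ is sufficiently large in terms of $(\kappa,\eta)$. Estimators may depend on $s,\kappa,\eta$. Let $n^*(K)$ be the least $n$ for which some estimator satisfies $P(\widehat S\ne S)\le1/4$ at all parameters obeying (A1)–(A3).

### 2.1 Notations

The letters $C,c$ denote positive constants that depend only on $(\kappa,\eta)$ and may change from line to line. The same holds for the constants in $O(\cdot)$ and $\asymp$. Set
$$a=\frac{\kappa+1}2,\qquad h=\frac{\kappa-1}4,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad L=\frac{\log s}{\log(1/\rho)} .$$
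Then $[1,\kappa]=[a-2h,a+2h]$. Since $s=\rho^{-L}$, any fixed power of $s$ is at most $C^L$.

Let $z(u)=a-h(u+1/u)$, so that $z(\rho)=0$. The shifted Chebyshev polynomial $\tau_q$ is defined by
$$\tau_q(z(u))=(u^q+u^{-q})/2 .$$
It has degree $q$, its zeros lie in $[1,\kappa]$, and $|\tau_q|\le1$ on that interval.

We write $\|\cdot\|$ for the Euclidean norm, the spectral norm, and the total variation ($L^1$) norm of a measure. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $H^2\le\|P-Q\|\le2H$, and $H^2$ is subadditive over products.

We often consider a centered Gaussian vector $(x,f_1,f_2)\in\mathbb R^d\times\mathbb R\times\mathbb R$, whose covariance we write as
$$M=\begin{pmatrix}A&B\\B^T&R+B^TA^{-1}B\end{pmatrix},\qquad B=(b_1,b_2). \tag{2}$$
Here $R$ is the conditional covariance of $(f_1,f_2)$ given $x$.

## 3. Main Results

### 3.1 Achievability and Converse

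**Theorem 1.** *In each of the following cases, some estimator recovers $S$ with probability at least $1-1/p$ at all parameters obeying (A1)–(A3):*

*(a) $n\ge Cs\,(1+K^{-1}\log p)$;*

*(b) $L+C\le n\le s$ and $K\ge(Cs/n)^L$;*

*(c) $C\le n\le s$ and $\log K\ge Cn\,(ns\rho^n+\log s)\log s$.*

*In case (b), the number of arithmetic operations is polynomial in $p$ and $K$.*

**Theorem 2.** *In each of the following cases, every estimator errs with probability greater than $1/4$ at some parameters obeying (A1)–(A3):*

*(a) $n\le cK^{-1}s\log p$;*

*(b) $3\le K\le\big(cs/(n+L)\big)^L$;*

*(c) $3\le K\le\exp(cs\rho^n/n^6)$.*

The proofs are given in Sections 4 and 5.

### 3.2 Implications

**Corollary 1** (Threshold on the sample size)**.**

*(i) For $1\le K\le e^{\sqrt s}$,*
$$n^*(K)\asymp\frac{s\log p}K+sK^{-1/L}+L .$$

*(ii) For $e^{C\log^2s}\le K\le e^s$,*
$$n^*(K)=\frac{\log(s/\log K)}{\log(1/\rho)}+O(\log\log s).$$

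*Proof.* (i) Let $n_1=\lceil C(sK^{-1/L}+L)\rceil$. If $n_1\le s$, Theorem 1(b) gives $n^*\le n_1$. Otherwise Theorem 1(a) gives $n^*\le C(n_1+K^{-1}s\log p)$.

For the lower bound, Theorem 2(a) gives the first term, which dominates when $K\le2$. For $K\ge3$, Theorem 2(b) gives $n^*+L\ge csK^{-1/L}$. Theorem 2(c) applies at $n=\lfloor L/3\rfloor$, where $s\rho^n\ge s^{2/3}$, and gives $n^*\ge L/3$.

(ii) Let $n_K\in[0,L]$ denote the main term. Then $s\rho^n=\rho^{\,n-n_K}\log K$, so Theorem 2(c) applies whenever $1\le n\le n_K-C\log\log s$.

If $\log K\ge\log^4s$, Theorem 1(c) applies at $n=\lceil n_K+C\log\log s\rceil$. If $\log K<\log^4s$, then $n_K\ge L-C\log\log s$, and Theorem 1(b) applies at $n=\lceil L+C\rceil$. ∎

The following table lists representative cases. Here $b\ge1$ and $\theta\in(0,1)$ are fixed.

| Number of tasks | Threshold $n^*(K)$ |
|---|---|
| $K\le\log p$ | of order $K^{-1}s\log p$ |
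| $\log p\le K\le s^b$ | of order $s$, with constants depending on $b$ |
| $K=s^{\theta L}$ | of order $s^{1-\theta}$ |
| $C\log^2 s\le \log K\le s^{o(1)}$ | $(1+o(1))L$ |
| $K=\exp(s^\theta)$ | $(1-\theta)L+O(\log\log s)$ |

The superpolynomial cost comes from not knowing the covariances. Their differing across tasks is harmless by itself.

**Proposition 1** (Known covariances)**.** *If the $\Sigma^{(k)}$ are known, then $n=2$ and $K\ge Cs^2\log p$ suffice for error probability at most $1/p$.*

Wang et al. (2013) assume two further conditions on the designs. With specific constants, these read
$$\max_{j\notin S}\sum_{i\in S}\max_k\Big|\big(\Sigma^{(k)}_{S^cS}(\Sigma^{(k)}_{SS})^{-1}\big)_{ji}\Big|\le\frac12,\qquad \max_{k}\max_{i\in S}\sum_{j\in S}\Big|\big((\Sigma_{SS}^{(k)})^{-1}\big)_{ij}\Big|\le2. \tag{3}$$
Theorem 1 does not need (3). We do not determine the exact threshold for the smaller class that (3) defines, but polynomially many tasks remain insufficient there.

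**Proposition 2** (Designs suited to the Lasso)**.** *Fix $\delta\in(0,1)$ and $b>0$. Let $n\le s^{1-\delta}$ and $3\le K\le s^b$, with $s$ large in terms of $(\kappa,\eta,\delta,b)$. Then every estimator errs with probability greater than $1/4$ at some parameters obeying (A1)–(A3) and (3).*

Both propositions are proved in Appendix C.

## 4. Proof of Theorem 1

Let $(x,y)$ be one sample of task $k$. For $T\subset\{1,\dots,p\}$, define
$$v_k(T)=\operatorname{Var}(y\mid x_T)-\sigma_k^2,\qquad r_k(T,j)=\operatorname{Cov}(x_j,y\mid x_T).$$
Let $\Sigma'$ be the conditional covariance of $x_{S\setminus T}$ given $x_T$, and let $\beta'=\beta^{(k)}_{S\setminus T}$. Then $v_k(T)=\beta'^T\Sigma'\beta'$ and $(r_k(T,j))_{j\in S\setminus T}=\Sigma'\beta'$. Since $\Sigma'\succeq I$, every $T\not\supseteq S$ satisfies
$$\frac1K\sum_kv_k(T)\ge\epsilon\,|S\setminus T|,\qquad \max_{j\in S\setminus T}\frac1K\sum_kr_k(T,j)^2\ge\epsilon. \tag{4}$$
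If $T\supseteq S$, then $v_k(T)=0$ and $r_k(T,j)=0$ for all $j$ and $k$.

We use two lemmas, proved in Appendices A and B.

**Lemma 1.** *Let $Z_1,\dots,Z_K$ be independent with $\mathbb EZ_k^2\le V$, and let $\Delta>0$. Let $\bar Z$ be their average after clipping to $[-2V/\Delta,2V/\Delta]$. Then*
$$P\Big(\Big|\bar Z-\frac1K\sum_k\mathbb EZ_k\Big|>\Delta\Big)\le2e^{-K\Delta^2/(14V)} .$$

**Lemma 2.** *Let $g_1,\dots,g_N$ be i.i.d. $\mathcal N(0,I_d)$. For $1\le l\le N$, let $\mathcal I$ be the set of $l$-tuples of distinct indices.*

*(i) We have*
$$\mathbb E\Big\|\frac1{|\mathcal I|}\sum_{i\in\mathcal I}(g_{i_1}g_{i_1}^T-I)\cdots(g_{i_l}g_{i_l}^T-I)\Big\|_F^2\le d\Big(\frac{C(d+l)}N\Big)^l .$$

*(ii) Let $\mathcal J\subset\mathcal I$ with $|\mathcal J|\ge(N/2e)^l$, and let $Q_0,\dots,Q_l$ be $d\times d$ matrices of norm at most one. Then*
$$\mathbb E\Big\|\frac1{|\mathcal J|}\sum_{i\in\mathcal J}Q_0g_{i_1}g_{i_1}^TQ_1\cdots g_{i_l}g_{i_l}^TQ_l\Big\|_F^2\le d\,\big(C(1+d/N)\big)^l .$$

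### 4.1 Case (a)

We follow the analysis of exhaustive search in Wainwright (2009). The estimator minimizes the total residual sum of squares over sets of size $s$.

Fix such a set $T$ with $t=|S\setminus T|\ge1$, and fix a task $k$. Let $\Pi_T$ be the projection onto the span of $X_T$. The vector $X\beta$ is the sum of a vector in this span and a vector $\xi\sim\mathcal N(0,v_k(T)I_n)$ independent of $(X_T,W)$. The residual sum of squares of $T$ minus that of $S$ is $\Delta_k'+\Delta_k''$, where
$$\Delta_k'=\|(I-\Pi_T)\xi\|^2+2W^T(I-\Pi_T)\xi,\qquad \Delta_k''=W^T(\Pi_S-\Pi_T)W .$$

Take $\mu=1/(4\kappa)$. Integrating over $W$ first gives
$$\mathbb Ee^{-\mu\Delta'_k}\le(1+\mu v_k(T))^{-(n-s)/2}\le e^{-\mu v_k(T)(n-s)/4}.$$
The matrix $\Pi_S-\Pi_T$ has trace zero, rank at most $2t$ and norm at most one. Hence $\mathbb Ee^{-\mu\Delta_k''}\le e^{4t\mu^2\kappa^2}$. By the Markov and Cauchy–Schwarz inequalities and (4),
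$$P\Big(\sum_k(\Delta_k'+\Delta_k'')\le0\Big)\le\exp\Big(-\frac{tK}{32\kappa}\big((n-s)\epsilon-4\kappa\big)\Big)\le p^{-4t}.$$
There are at most $p^{2t}$ sets for each $t$, so a union bound completes the proof.

### 4.2 Case (b)

*Selection rule.* We use a forward and a backward pass, in the spirit of Zhang (2011). Let
$$\mathcal V(T)=\frac1K\sum_k\big(v_k(T)+\sigma_k^2\big)\in[0,\kappa],\qquad \gamma=\frac{\epsilon}{8\kappa},\qquad d_0=\Big\lceil\frac{\kappa}{2\gamma}\Big\rceil+1\le Cs .$$
Suppose that an estimate satisfies $|\widehat{\mathcal V}(T)-\mathcal V(T)|\le\gamma$ whenever $|T|\le d_0$.

Start from $T=\emptyset$, and keep adding any variable that lowers $\widehat{\mathcal V}$ by at least $4\gamma$. Each step lowers $\mathcal V$ by at least $2\gamma$, so there are fewer than $d_0$ steps. Adding $j$ lowers $v_k(T)$ by at least $r_k(T,j)^2/\kappa$. By (4), the process therefore cannot stop before $T\supseteq S$.

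Now keep those $j\in T$ whose deletion raises $\widehat{\mathcal V}$ by at least $4\gamma$. By (4), the result is $S$. It remains to construct $\widehat{\mathcal V}$.

*Approximation.* Let $q$ be the least integer with $2\kappa\rho^q\le\gamma/2$. Then $q+1\le L+C\le n$. The polynomial
$$P(\lambda)=\frac{1-\tau_q(\lambda)/\tau_q(0)}\lambda$$
has degree $q-1$, and the absolute values of its coefficients sum to at most $C^q$.

For one task, let $A=\operatorname{Cov}(x_T)$ and $b=\operatorname{Cov}(x_T,y)$. Then $\operatorname{Var}(y\mid x_T)=\operatorname{Var}(y)-b^TA^{-1}b$, and
$$|b^T(A^{-1}-P(A))b|\le2\rho^q\,b^TA^{-1}b\le\gamma/2 .$$

*Estimation.* Let $M$ be the covariance of $(x_T,y)$, so that $\|M\|\le2\kappa$. Let $\mathbf e$ be the last basis vector and $\Pi=I-\mathbf e\mathbf e^T$. The number $\mathbf e^TM(\Pi M)^{l-1}\mathbf e$ equals $\operatorname{Var}(y)$ for $l=1$, and $b^TA^{l-2}b$ for $l\ge2$.

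For each $l\le q+1$, form $l$ disjoint groups of $\lfloor n/l\rfloor$ samples, with empirical second-moment matrices $\widehat M_1,\dots,\widehat M_l$. An unbiased estimate of this number is
$$\frac1{l!}\sum_\pi\mathbf e^T\widehat M_{\pi(1)}\Pi\widehat M_{\pi(2)}\cdots\Pi\widehat M_{\pi(l)}\mathbf e, \tag{5}$$
where $\pi$ runs over permutations. This is an average over $l!\lfloor n/l\rfloor^l\ge(n/2e)^l$ tuples of distinct samples. By Lemma 2(ii), we obtain an unbiased estimate of $\operatorname{Var}(y)-b^TP(A)b$ with second moment at most $V=s(Cs/n)^{q+1}$.

Let $\widehat{\mathcal V}(T)$ be the clipped average of these estimates from Lemma 1, with $\Delta=\gamma/2$. A union bound over at most $(p+1)^{d_0}$ sets shows that $K\ge Cs^3V\log p$ suffices. Since $\log p\le s$, this quantity is at most $s^C(Cs/n)^L$, and the factor $s^C$ can be absorbed into $C^L$.

Finally, (5) can be computed by recursion over subsets of the $l$ groups, as in color-coding (Alon et al., 1995). There are $2^l\le s^C$ subsets, and the selection rule evaluates $\widehat{\mathcal V}$ on $O(ps)$ sets. This proves the claim about running time.

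### 4.3 Case (c)

**Lemma 3.** *Let $C\le n\le s$ and $\Lambda=Cns\rho^n$. There is a real function $Z$ of $n$ independent copies of $(x,f_1,f_2)\in\mathbb R^{s+2}$ with the following property. Suppose that the matrix $A$ in (2) has spectrum in $[1,\kappa]$ and that $\operatorname{Var}(f_1),\operatorname{Var}(f_2)\le\kappa$. Then, for a number $w_A\ge e^{-\Lambda}$,*
$$|\mathbb EZ-w_AR_{12}^2|\le\epsilon e^{-\Lambda}/8,\qquad \log\mathbb EZ^2\le Cn(\Lambda+\log s)\log s .$$

To deduce case (c), apply the lemma to $(x_T,x_j,y)$ in each task, for every $T$ of size $s$ and every $j\notin T$. Form clipped averages with $\Delta=\epsilon e^{-\Lambda}/8$. By Lemma 1 and the assumed bound on $K$, with probability at least $1-1/p$ all of them are within $\Delta$ of the corresponding $\frac1K\sum_k\mathbb EZ_k$.

On this event, all averages for $T=S$ are at most $2\Delta$. For every other $T$, (4) shows that some average is at least $6\Delta$. This identifies $S$.

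*Proof of Lemma 3.* We construct an analytic function $\Psi$ with $\Psi(\rho)=w_AR_{12}^2$. We then show that all its Taylor coefficients, of any order, have unbiased estimates from the same $n$ samples.

*Construction of $\Psi$.* Write $z=z(u)$. For $\lambda=a-2h\cos\theta$,
$$z-\lambda=-\frac hu(1-ue^{i\theta})(1-ue^{-i\theta}). \tag{6}$$
It follows that
$$r(u)=R_{12}+b_1^TA^{-1}z(zI-A)^{-1}b_2$$
is analytic for $|u|<1$ and bounded by $C$ for $|u|\le\sqrt\rho$. Also $r(\rho)=R_{12}$.

Let $\zeta_1,\dots,\zeta_{n-1}$ be the zeros of $\tau_{n-1}$, and define
$$Q_u(\lambda)=1-\frac{\tau_{n-1}(\lambda)}{\tau_{n-1}(z)}\Big(1+\sum_{i=1}^{n-1}\frac{z-\lambda}{z-\zeta_i}\Big).$$
For $0<|u|<1$, this polynomial has degree $n$ and satisfies $Q_u(z)=Q_u'(z)=0$. Its coefficients are analytic for $|u|<1$, with $Q_0\equiv1$.

Let $|u|\le\rho(1+1/n)$, which is at most $\sqrt\rho$ since $n\ge C$. Then $|\tau_{n-1}(z)|^{-1}\le C\rho^n$. Together with (6), this gives
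$$|Q_u(\lambda)-1|\le Cn\rho^n\le1/2\qquad\text{for }\lambda\in[1,\kappa].$$
Using the principal logarithm, set
$$w(u)=\exp\big(-\tfrac12\operatorname{tr}\log Q_u(A)\big),\qquad \Psi(u)=w(u)\,r(u)^2 .$$
Then $e^{-\Lambda}\le|w(u)|\le e^\Lambda$, and $w_A:=w(\rho)$ is positive.

By Cauchy's estimate, the Taylor polynomial of $\Psi$ of degree $D$, evaluated at $\rho$, is within $Cne^\Lambda(1+1/n)^{-D}$ of $\Psi(\rho)$. This is at most $\epsilon e^{-\Lambda}/8$ for $D=\lceil Cn(\Lambda+\log s)\rceil$.

*Factorization near zero.* Let $u_0=c/(ns)$, with $c$ so small that $|z|\ge80\kappa ns$ for $0<|u|\le2u_0$. If $|\lambda|\le|z|/20$, then $|\lambda-\zeta_i|\le|z-\zeta_i|/10$ and $|z-\lambda|\le2|z-\zeta_i|$. Hence $|Q_u(\lambda)-1|\le2n\,10^{1-n}<1$, so $Q_u$ has no root in this disk. We may therefore write
$$Q_u(\lambda)=Q_u(0)\prod_{i=1}^n(1-t_i\lambda),\qquad t_1=t_2=1/z,\qquad |t_i|\le\frac1{4\kappa ns}. \tag{7}$$
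In the same way, $|Q_u(0)-1|\le2n(2\kappa/|z|)^{n-1}\le1/s$.

*Unbiased estimation.* Denote the samples by $(x_i,f_{i1},f_{i2})$, and define
$$\Phi(u)=Q_u(0)^{-s/2}\,f_{11}f_{12}f_{21}f_{22}\;\frac1{(n-2)!}\sum_\pi\exp\Big(\frac12\sum_{i=1}^nt_{\pi(i)}\|x_i\|^2\Big),$$
where $\pi$ runs over permutations fixing $1$ and $2$.

The sum is entire and symmetric in $t_3,\dots,t_n$, so it is an entire function of their elementary symmetric polynomials. Up to sign, these are the coefficients of $Q_u(\lambda)/\big(Q_u(0)(1-\lambda/z)^2\big)$, which are analytic in $u$. Thus $\Phi$ is analytic for $|u|<2u_0$, for every value of the data.

For complex $t$ with $|t|\le1/(4\kappa)$, Gaussian integration gives
$$\mathbb Ee^{t\|x\|^2/2}=\det(I-tA)^{-1/2},$$
$$\mathbb E\big[f_1f_2e^{t\|x\|^2/2}\big]=\det(I-tA)^{-1/2}\big(R_{12}+b_1^TA^{-1}(I-tA)^{-1}b_2\big).$$
Here powers of determinants are defined by principal logarithms of the eigenvalues. With (7), we conclude that $\mathbb E\Phi(u)=\Psi(u)$. Moreover,
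$$|\Phi(u)|\le C|f_{11}f_{12}f_{21}f_{22}|\exp\Big(\sum_i\frac{\|x_i\|^2}{8\kappa ns}\Big),$$
and the right side has second moment at most $C$ by Cauchy–Schwarz.

Apply Cauchy's formula on $|u|=u_0$. The Taylor coefficients $\Phi_m$ of $\Phi$ are then unbiased for those of $\Psi$, and $\mathbb E|\Phi_m|^2\le Cu_0^{-2m}$. The statistic $Z=\operatorname{Re}\sum_{m\le D}\Phi_m\rho^m$ has the required mean, and $\log\mathbb EZ^2\le CD\log s$. ∎

## 5. Proof of Theorem 2

### 5.1 Case (a) and a Reduction

Let $S_0=\{1,\dots,s-1\}$. For case (a), take $\Sigma^{(k)}=I$, $\sigma_k^2=1/2$ and $\beta^{(k)}=\sqrt\epsilon\,\mathbf 1_{S_0\cup\{j\}}$, where $j\in\{s,\dots,p\}$. Any two of these models have Kullback–Leibler divergence $2nK\epsilon$. Fano's inequality proves (a).

For the other cases, call a matrix $M$ of the form (2) *admissible* if $d\le s-1$ and its spectrum lies in $[1,\kappa]$. Stack $n$ samples from $\mathcal N(0,M)$ into $X\in\mathbb R^{n\times d}$ and $F\in\mathbb R^{n\times2}$. Let $\mathbb P_M$ be the law of $(G,F)$, where $G=XX^T$. For a prior $\pi$, let $\mathbb P_\pi=\int\mathbb P_M\,d\pi(M)$.

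**Lemma 4.** *Let $\pi_0,\pi_1$ be priors on admissible matrices of the same size. Suppose that $R_{12}=0$ almost surely under $\pi_0$, and that $R_{12}^2\ge10\kappa^2\epsilon$ with probability at least $0.99$ under $\pi_1$. If $K\ge3$ and $KH^2(\mathbb P_{\pi_0},\mathbb P_{\pi_1})\le1/16$, then every estimator has worst-case error probability at least $0.35$.*

*Proof.* Divide the tasks into groups $0,1,2$, each of size at least $K/5$. In group $0$, take $\Sigma=I$, $\beta=s^{-1/2}\mathbf 1_{S_0}$ and $\sigma^2=\kappa-1$. This ensures (A3) on $S_0$.

For each task in group $i\in\{1,2\}$, independently draw $M$ from a prior and draw a Haar orthogonal $d\times d$ matrix $O$. The first $d$ covariates are $Ox$, covariate $s-1+i$ is $f_1$, and the response is $f_2$. The remaining covariates are independent $\mathcal N(0,a)$. Under hypothesis $\mathcal H_i$, group $i$ uses $\pi_1$ and group $3-i$ uses $\pi_0$.

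Conditions (A1) and (A2) always hold. The regression coefficient of $f_1$ is $R_{12}/R_{11}$, and $R_{11}\le\kappa$. Under $\mathcal H_i$, Markov's inequality shows that with probability at least $0.98$, half or more of the tasks in group $i$ have $R_{12}^2\ge10\kappa^2\epsilon$. In that event, (A3) holds with $S=S_0\cup\{s-1+i\}$.

Given $(X,F)$, the law of $XO^T$ depends only on $G$. The data of a task are therefore obtained from $(G,F)$ by a fixed randomization. So the data laws under $\mathcal H_1$ and $\mathcal H_2$ are within Hellinger distance $1/4$, and every test between them has average error at least $3/8$. Subtracting $0.02$ for the event that (A3) fails proves the lemma. ∎

We compare laws through their transforms. For an $n\times n$ matrix $\Theta\succeq0$ and $V=(v_1,v_2)\in\mathbb R^{n\times2}$, let
$$\widehat{\mathbb P}(\Theta,V)=\int\exp\big(-\tfrac12\operatorname{tr}\Theta G+i\operatorname{tr}V^TF\big)\,d\mathbb P .$$
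This Laplace–Fourier transform determines a finite signed measure. To compute it, rotate the samples so that $\Theta$ is diagonal and integrate one sample at a time. With eigenvalues counted with multiplicity, the result is
$$\widehat{\mathbb P}_M=\prod_{\lambda\in\operatorname{spec}A}\det(I+\lambda\Theta)^{-1/2}\;\exp\Big(-\frac12\sum_{j,j'=1}^2v_j^T\,\Gamma_{jj'}(\Theta)\,v_{j'}\Big), \tag{8}$$
where $\Gamma(t)=R+B^TA^{-1}(I+tA)^{-1}B$.

### 5.2 Case (b)

**Lemma 5.** *Let $0<h_0\le h$, $q\ge2$ and $40q\le d\le s-1$. Define $\rho_0\in(0,1)$ by $\rho_0+1/\rho_0=a/h_0$. There are admissible matrices $M_\theta$, $\theta\in\{-1,0,1\}$, with $R_{12}=\theta r$ and $|r|\ge h_0(1-\rho_0^2)\rho_0^q$, such that*
$$H^2\big(\mathbb P_{M_0},\tfrac12\mathbb P_{M_1}+\tfrac12\mathbb P_{M_{-1}}\big)\le Cn^6\big(C(n+q)/d\big)^{2q-2}.$$

To deduce case (b), take $h_0=h$, $d=s-1$ and $q=\lfloor L/2-C\rfloor$, with $C$ large enough that $r^2\ge10\kappa^2\epsilon$. The hypothesis of (b) forces $n\le s$. The bound in the lemma is then at most $s^C(C(n+L)/s)^L$. Absorb $s^C$ into $C^L$ and apply Lemma 4.

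*Proof of Lemma 5.* The variables $f_1$ and $f_2$ will be joined by a path of correlated covariates when $\theta=\pm1$, and attached to separate paths when $\theta=0$.

*Construction.* Let $J$ be the $q\times q$ tridiagonal matrix with diagonal entries $a$ and off-diagonal entries $h_0$. Its eigenvalues $\lambda_1,\dots,\lambda_q$ lie within $2h_0$ of $a$. Let $A$ be the direct sum of two copies of $J$, four copies of $\operatorname{diag}(\lambda_1,\dots,\lambda_q)$, and $aI_{d-6q}$.

For $\theta\in[-1,1]$, define $M_\theta$ by taking $f_1,f_2$ uncorrelated with variance $a$, and
$$b_1=h_0\mathbf e_1,\qquad b_2=h_0\big(\theta\,\mathbf e_q+\sqrt{1-\theta^2}\,\mathbf e_{2q}\big).$$
For $\theta\in\{-1,0,1\}$, the absolute row sums of $M_\theta-aI$ are at most $2h_0$, so $M_\theta$ is admissible.

Here $\Gamma(t)=aI-tB^T(I+tA)^{-1}B$. Its diagonal does not depend on $\theta$, and
$$\Gamma_{12}(t)=\theta\psi(t),\qquad \psi(t)=-h_0^2\,t\,\big[(I+tJ)^{-1}\big]_{1q}.$$
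Thus $R=\Gamma(\infty)$ is affine in $\theta$. Since $R\succeq I$ at $\theta=\pm1$, we have $R\succeq I$ for all $\theta\in[-1,1]$. Also $|r|=|\psi(\infty)|=h_0^{q+1}/\det J$, where
$$\det J=h_0^q\,\frac{\rho_0^{-q-1}-\rho_0^{q+1}}{\rho_0^{-1}-\rho_0}.$$
This gives the stated bound on $|r|$. Finally, by (8),
$$\widehat{\mathbb P}_{M_\theta}=e^{\theta m}\,\widehat{\mathbb P}_{M_0},\qquad m=-v_1^T\psi(\Theta)v_2. \tag{9}$$

*Factorization of $\psi$.* By the spectral theorem, $\psi(t)=-h_0^2\sum_i\omega_it/(1+\lambda_it)$ with $\sum_i|\omega_i|\le1$. For $j\le q-2$, we have $\sum_i\omega_i\lambda_i^j=(J^j)_{1q}=0$.

Put $\delta_i=1-\lambda_i/a\in(-1,1)$ and $\chi=at/(1+at)$, so that $1+\lambda_it=(1+at)(1-\delta_i\chi)$. Expand $(1-\delta_i\chi)^{-1}$ as a geometric series. The first $q-1$ terms vanish after summation over $i$, which leaves
$$\psi(t)=\Big(\frac{at}{1+at}\Big)^{q-1}\sum_i\gamma_i\frac{\lambda_it}{1+\lambda_it},\qquad \gamma_i=-\frac{h_0^2\,\omega_i\delta_i^{q-1}}{\lambda_i},\qquad\sum_i|\gamma_i|\le h^2. \tag{10}$$

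*Multiplication by $m$.* All columns of $X$ beyond the first $2q$ are independent of each other, of the first $2q$ columns, and of $F$. Each has the form $\sqrt\lambda\,g$ with $g\sim\mathcal N(0,I_n)$, and
$$\mathbb E\big[(I-gg^T)e^{-\lambda g^T\Theta g/2}\big]=\lambda\Theta(I+\lambda\Theta)^{-1}\,\mathbb Ee^{-\lambda g^T\Theta g/2}. \tag{11}$$
Choose four disjoint families of these columns. Each consists of $N=\lceil d/5\rceil$ columns $\sqrt a\,g_j$ and $q$ columns $\sqrt{\lambda_i}\,g_i'$. For family $l$, let
$$U_l=\Big[\operatorname{avg}\,(I-g_{j_1}g_{j_1}^T)\cdots(I-g_{j_{q-1}}g_{j_{q-1}}^T)\Big]\sum_i\gamma_i(I-g_i'g_i'^T),$$
where the average is over tuples of distinct indices.

Because $R\succeq I$, we may write $F=F'+\frac12\sum_{l=1}^4(\xi_l,\xi_l')$, where the $\xi_l,\xi_l'$ are i.i.d. $\mathcal N(0,I_n)$ and independent of $(X,F')$. Set $Z_l=4\xi_l^TU_l\xi_l'$. These four variables are i.i.d., and their law does not depend on $\theta$. By Lemma 2(i) and the identity $\mathbb E\|I-gg^T\|_F^2=n(n+1)$,
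$$\Delta:=\mathbb EZ_1^2=16\,\mathbb E\|U_1\|_F^2\le Cn^3\big(C(n+q)/d\big)^{q-1}.$$

For $j\le4$, define the signed measure
$$\nu_{j,\theta}(\cdot)=\mathbb E_{M_\theta}\big[Z_1\cdots Z_j\,\mathbf 1\{(G,F)\in\cdot\}\big].$$
The integrand of the transform factors over the chosen columns and the vectors $\xi_l,\xi_l'$. Use (10), (11) and $\mathbb E[\xi e^{iv^T\xi/2}]=\frac i2v\,\mathbb Ee^{iv^T\xi/2}$. They show that each $Z_l$ contributes a factor $m$, so $\widehat\nu_{j,\theta}=m^j\,\widehat{\mathbb P}_{M_\theta}$.

*The Hellinger bound.* By (9) and Taylor's formula for $\cosh m$,
$$\tfrac12\mathbb P_{M_1}+\tfrac12\mathbb P_{M_{-1}}=\mathbb P_{M_0}+\tfrac12\nu_{2,0}+\int_{-1}^1\frac{(1-|\theta|)^3}{12}\,\nu_{4,\theta}\,d\theta .$$
Write this in terms of densities as $p_1=p_0(1+\varphi/2)+p_{\rm rem}$, where $\varphi=\mathbb E_{M_0}[Z_1Z_2\mid G,F]$. Then $\int\varphi^2p_0\le\Delta^2$. Since $\|\nu_{4,\theta}\|\le(\mathbb E|Z_1|)^4\le\Delta^2$, we also have $\int|p_{\rm rem}|\le\Delta^2/24$.

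Comparing both $p_1$ and $p_0$ with $p_0(1+\varphi/2)_+$ gives
$$(\sqrt{p_1}-\sqrt{p_0})^2\le2|p_{\rm rem}|+p_0\varphi^2/2 .$$
Hence $H^2\le\Delta^2$. ∎

### 5.3 Case (c)

**Lemma 6.** *There is a constant $c_1>0$ with the following property. If $N=\lfloor c_1s\rho^n/n^6\rfloor\ge1$, then there are priors $\pi_0,\pi_1$ that satisfy the conditions on $R_{12}$ in Lemma 4 and have $\|\mathbb P_{\pi_0}-\mathbb P_{\pi_1}\|\le4^{-N}$.*

In case (c) with $c\le c_1/10$, we have $N\ge10\log K-1$. Thus $KH^2\le K4^{-N}\le1/16$, and Lemma 4 applies.

*Proof of Lemma 6.* Let $r^2=10\kappa^2\epsilon$. We show that a mixture of models with $R_{12}=\pm r$ agrees, up to a small error, with a signed mixture of models with $R_{12}=0$. The constant $c_1$ is chosen last.

*Interpolation nodes.* Put $h'=h(1-\frac1{2n})$ and $\lambda_i=a-2h'\cos(i\pi/n)$ for $i=0,\dots,n$. These points lie in $[1+h/n,\kappa-h/n]$. Let $\ell_i$ be the Lagrange weights for evaluation at zero, so that
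$$P(0)=\sum_i\ell_iP(\lambda_i)\qquad\text{for every polynomial }P\text{ of degree at most }n. \tag{12}$$
In particular $\sum_i\ell_i=1$. The weights alternate in sign. Applying (12) to the Chebyshev polynomial of the interval $[a-2h',a+2h']$ gives
$$\ell:=\sum_i|\ell_i|=\cosh\big(n\operatorname{arccosh}(a/2h')\big)\le C\rho^{-n}.$$
The last step uses $\operatorname{arccosh}(a/2h')\le\log(1/\rho)+C/n$.

*The family of models.* Let $d=2\lfloor(s-1)/2\rfloor$ and $w=c_2/n^3$. A parameter $\vartheta$ consists of:

- positive integers $m_0,\dots,m_n$ with sum $d/2$;
- symmetric $2\times2$ matrices $\Omega_0,\dots,\Omega_n$ whose entries are within $w$ of those of $3wI$;
- numbers $R_{11},R_{22}\in[a-w,a+w]$.

We treat $y=R_{12}\in[-w,w]$ as a separate parameter. Let $A=\bigoplus_i\lambda_iI_{2m_i}$. Let $B$ have $\sqrt{\lambda_i}\,\Omega_i^{1/2}$ in the first two rows of block $i$, and zeros elsewhere.

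Since $0\prec\Omega_i\preceq5wI$, we have $\|B\|^2\le10\kappa c_2/n^2$ and $\|R+B^TA^{-1}B-aI\|\le12c_2/n^2$. Fix $c_2$ so small that $\|M-A\oplus aI_2\|\le h/n$. Then all these models are admissible. Also $N\ge1$ implies $r^2\le Cc_1/n^6$, so $r\le w$ when $c_1$ is small.

Write $\mathbb P_{\vartheta,y}$ for the law of $(G,F)$. For a signed measure $\nu$, let $\mathbb P_{\nu,y}=\int\mathbb P_{\vartheta,y}\,d\nu(\vartheta)$. Define
$$D(\lambda)=\det(I+\lambda\Theta),\qquad\phi(\lambda)=V^T(I+\lambda\Theta)^{-1}V .$$
Here $\Gamma(t)=R+\sum_i\Omega_i/(1+\lambda_it)$, so (8) becomes
$$\widehat{\mathbb P}_{\vartheta,y}=\prod_iD(\lambda_i)^{-m_i}\,\exp\Big(-\tfrac12\operatorname{tr}R\phi(0)-\tfrac12\sum_i\operatorname{tr}\Omega_i\phi(\lambda_i)\Big). \tag{13}$$

*The key identity.* Both $D(\lambda)$ and $D(\lambda)\det\phi(\lambda)$ are polynomials of degree at most $n$. For the second, diagonalize $\Theta$ and use the Cauchy–Binet formula. This is where the number of samples enters. By (12),
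$$\sum_i\ell_iD(\lambda_i)=1,\qquad\sum_i\ell_iD(\lambda_i)\det\phi(\lambda_i)=\det\phi(0). \tag{14}$$

We now define commuting operators on measures $\nu$. Each multiplies $\widehat{\mathbb P}_{\nu,y}$ by a function of $(\Theta,V)$, which can be read from (13). Derivatives are taken in the sense of distributions.

| Operator | Multiplier |
|---|---|
| $\mathcal Z_i$, which moves one unit from $m_i$ to $m_0$ | $D(\lambda_i)/D(\lambda_0)$ |
| $\mathcal A=4\,\partial_{R_{11}}\partial_{R_{22}}$ | $\phi_{11}(0)\,\phi_{22}(0)$ |
| $\mathcal D_i=4\,\partial_{\Omega_{i,11}}\partial_{\Omega_{i,22}}-\partial^2_{\Omega_{i,12}}$ | $\det\phi(\lambda_i)$ |

Here $\mathcal Z_0$ is the identity. Set
$$\mathcal E=\sum_i\ell_i(1-\mathcal Z_i),\qquad\mathcal F=\sum_i\ell_i\mathcal Z_i(\mathcal A-\mathcal D_i).$$
By (14), $\mathcal E$ has multiplier $\alpha=1-1/D(\lambda_0)$, and $\mathcal F$ has multiplier $(1-\alpha)\psi^2$, where $\psi=\phi_{12}(0)$. Two derivatives in $y$ multiply (13) by $\psi^2$. Thus $\mathcal F$ imitates them up to the factor $1-\alpha$, without changing $y$.

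To remove that factor we use, for $1\le j\le N$, the polynomial identity
$$1=(1-\alpha)^jP_j(\alpha)+\alpha^NQ_j(\alpha), \tag{15}$$
where
$$P_j(\alpha)=\sum_{l<N}\binom{j+l-1}l\alpha^l,\qquad Q_j(\alpha)=\sum_{l<j}\binom{N+l-1}l(1-\alpha)^l .$$
For a coin that shows tails with probability $\alpha$, the two terms in (15) are the probabilities that $j$ heads come first and that $N$ tails come first.

*A smooth prior.* We use repeated convolution, a standard way to control many derivatives at once (Hörmander, 1983, Chapter 1). Let $b=\lceil16\ell\rceil$. Under the prior $\mu$, the following coordinates are independent.

- Each of $m_1,\dots,m_n$ equals $2N+1$ plus a sum of $2N$ independent uniform variables on $\{0,\dots,b-1\}$.
- Each continuous coordinate equals the center of its range plus the average of $2N$ independent uniform variables on $[-w,w]$.

The value of $m_0$ is determined by the others. It is positive because $\sum_{i\ge1}m_i\le3nNb\le Cc_1s$. All multiplicities remain positive after at most $2N$ shifts $\mathcal Z_i$, and we never apply more.

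A difference $1-\mathcal Z_i$ applied to the law of one uniform summand has norm $2/b$. Assigning different differences to different summands gives
$$\|\mathcal E^l\mu\|\le(2\ell/b)^l\le8^{-l},\qquad l\le2N. \tag{16}$$

Similarly, any partial derivative of $\mu$ of total order $l\le2N$ is a measure of norm at most
$$(48\,lN/w^2)^{l/2}. \tag{17}$$
To see this for one coordinate, divide its summands into $l$ groups of size at least $N/l$. The contribution of a group has a log-concave density with standard deviation at least $w/\sqrt{12lN}$. Such a density is unimodal and bounded by the reciprocal of its standard deviation. Its derivative therefore has norm at most $2\sqrt{12lN}/w$. Apply one derivative to each group. Mixed derivatives follow by multiplying over coordinates.

Now define
$$\nu=\sum_{j=1}^N\frac{r^{2j}}{(2j)!}\,\mathcal F^jP_j(\mathcal E)\,\mu .$$
By (16), $\|P_j(\mathcal E)\mu\|\le(1-1/8)^{-j}\le2^j$. The prior $\mu$ is a product of a discrete and a continuous part, and shifts preserve norms. The absolute coefficients in $\mathcal A-\mathcal D_i$ sum to $9$. So (17) gives
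$$\|\mathcal F^jP_j(\mathcal E)\mu\|\le2^j(9\ell)^j(96jN/w^2)^j .$$
Since $(2j)!\ge j!\,j^j$, for small $c_1$ we obtain
$$\|\nu\|\le\exp(Cr^2\ell N/w^2)-1\le e^{Cc_1}-1\le0.01 .$$
Also $\nu$ has total mass zero, because each of its terms contains a derivative.

*The remainder.* Given $X$, the rows of $F$ are independent Gaussian vectors with covariance $R$, and their means do not depend on $y$. For small complex $y$, the analytic continuation of the density of one row has $L^1$ norm
$$|\det R|^{-1/2}\det(\operatorname{Re}R^{-1})^{-1/2}\le1+C|y| .$$
Hence $y\mapsto\mathbb P_{\vartheta,y}$ extends analytically to $|y|\le c/n$ with norm at most $2$. By Cauchy's estimate, for every signed measure $\omega$ on the parameter set,
$$\mathbb P_{\omega,y}=\sum_{l\ge0}y^l\,\mathbb P^{[l]}_\omega,\qquad\|\mathbb P_\omega^{[l]}\|\le2(C_3n)^l\|\omega\| .$$
By (13), the transform of $\mathbb P^{[l]}_\omega$ is $(-\psi)^l\,\widehat{\mathbb P}_{\omega,0}/l!$. We take $c_1$ small enough that $C_3nr\le1/4$.

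Multiply (15) by $\psi^{2j}\,\widehat{\mathbb P}_{\mu,0}/(2j)!$. Uniqueness of transforms gives, for $1\le j\le N$,
$$\mathbb P_\mu^{[2j]}=\frac1{(2j)!}\,\mathbb P_{\mathcal F^jP_j(\mathcal E)\mu,\,0}+\mathbb P^{[2j]}_{\omega_j},\qquad\omega_j=\mathcal E^NQ_j(\mathcal E)\mu .$$
The absolute coefficients of $Q_j$ sum to at most $2^{N+2j}$. By (16), $\|\omega_j\|\le4^{j-N}$. For $j>N$, put $\omega_j=\mu$, which obeys the same bound. Summing over $j$,
$$\Big\|\tfrac12\mathbb P_{\mu,r}+\tfrac12\mathbb P_{\mu,-r}-\mathbb P_{\mu+\nu,0}\Big\|\le\sum_{j\ge1}2(C_3nr)^{2j}\,4^{j-N}\le4^{-N}. \tag{18}$$

*The two priors.* As usual in moment-matching arguments (Lepski et al., 1999), we move the negative part of the signed measure to the other side. Write the Jordan decomposition $\mu+\nu=\nu_+-\nu_-$. Then $t:=\|\nu_-\|\le0.01$ and $\|\nu_+\|=1+t$. Define priors on $(\vartheta,y)$ by
$$\pi_0=\frac{\nu_+\otimes\delta_0}{1+t},\qquad\pi_1=\frac{\mu\otimes\frac12(\delta_r+\delta_{-r})+\nu_-\otimes\delta_0}{1+t}.$$
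Under $\pi_1$, we have $|R_{12}|=r$ with probability $1/(1+t)\ge0.99$. The bound on the distance follows from (18). ∎

## 6. Conclusions

We have determined how the number of tasks can be traded against the number of samples per task in the Gaussian MVMR model with unknown, well-conditioned covariances. The factor-$K$ saving lasts until $n$ is of order $s$. Beyond that point the cost is quasi-polynomial down to $n\approx L$, and stretched exponential below it, with exponents determined exactly by the condition number.

The estimators in Theorem 1(a) and (c) search over all supports, and we have not addressed their computation. It also remains open to sharpen the $O(\log\log s)$ term, to find the exact threshold under (3), and to treat non-Gaussian designs.

## Appendix

### A. Proof of Lemma 1

Clipping at $2V/\Delta$ changes each mean by at most $\mathbb EZ_k^2/(2V/\Delta)\le\Delta/2$. After centering, the clipped variables have variance at most $V$ and absolute value at most $4V/\Delta$. Bernstein's inequality bounds the probability of a deviation $\Delta/2$ by $2\exp(-3K\Delta^2/(40V))$. ∎

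### B. Proof of Lemma 2

(i) Let $H_i=g_ig_i^T-I$. When the square is expanded, a pair of tuples contributes only if both use the same set of indices. The expectation therefore equals
$$\frac1{|\mathcal I|}\sum_\pi\mathbb E\operatorname{tr}\big(H_1\cdots H_lH_{\pi(l)}\cdots H_{\pi(1)}\big).$$
Each $H_i$ appears exactly twice, so only the covariances of its entries matter. They agree with those of $(Z+Z^T)/\sqrt2$, where $Z$ is a $d\times d$ standard Gaussian matrix.

The $l!$ terms are thus distinct terms in the Wick expansion of $\mathbb E\operatorname{tr}\big((Z+Z^T)/\sqrt2\big)^{2l}$, all of whose terms are nonnegative. Their sum is at most
$$d\,2^l\,\mathbb E\|Z\|^{2l}\le d\,(C(d+l))^l,$$
by the standard bound $P(\|Z\|>2\sqrt d+t)\le e^{-t^2/2}$. Finally, $|\mathcal I|\ge(N/e)^l$.

(ii) Expand the square and apply Wick's formula to the vectors $g_i$. Each pairing contributes a product of traces of products of the $Q_j$ and their transposes. Each trace is at most $d$ in absolute value, with equality when every $Q_j=I$. So it suffices to treat $Q_j=I$.

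In that case all terms are nonnegative. We may therefore replace $\mathcal J$ by $\mathcal I$ at the cost of a factor $(|\mathcal I|/|\mathcal J|)^2\le(2e)^{2l}$. Writing $g_ig_i^T=I+H_i$, the average over $\mathcal I$ becomes $\sum_{m=0}^l\binom lmU_m$, where $U_0=I$ and $U_m$ is the average in (i) of order $m$. By Minkowski's inequality, its $L^2$ norm is at most $\sqrt d\,\big(1+\sqrt{C(d+l)/N}\big)^l$. Since $l\le N$, the claim follows. ∎

### C. Proofs of Propositions 1 and 2

*Proposition 1.* For two samples $(x_1,y_1),(x_2,y_2)$ of task $k$, the statistic
$$\prod_{i=1}^2\big((\Sigma^{(k)})^{-1}x_i\big)_j\,y_i$$
has mean $(\beta_j^{(k)})^2$ and second moment at most $9\kappa^2$. Apply Lemma 1 with $\Delta=\epsilon/3$ to each $j$, and select those $j$ whose clipped average exceeds $\epsilon/2$. ∎

*Proposition 2.* Constants here may also depend on $\delta$ and $b$. Use Lemma 5 with $d=\lfloor s^{1-\delta/2}\rfloor$, $h_0=1/\log s$, and a constant $q$ such that $\delta(q-1)>b+7$. Then $KH^2\le1/16$ for large $s$.

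Replace $f_1$ by $d^{-1/2}f_1+\sqrt{a(1-1/d)}\,\xi$, where $\xi$ is an independent standard Gaussian variable. This multiplies $b_1$ and $R_{12}$ by $d^{-1/2}$, preserves admissibility, and does not increase $H$. Since $\rho_0\ge h_0/a$, the new value of $R_{12}^2$ at $\theta=\pm1$ is at least $c\,d^{-1}(\log s)^{-2q-2}\ge10\kappa^2\epsilon$. So Lemma 4 applies. It suffices to check that its construction satisfies (3) with probability at least $0.95$.

With that probability, all entries of all the Haar matrices $O$ are $O(\sqrt{\log s/d})$. Their columns always have $l_1$ norm at most $\sqrt d$.

The inverse covariances of $x$ and of $(x,f_1)$ differ from $a^{-1}I$ only in a block of size at most $6q+1$, by entries that are $O(h_0)$. The off-diagonal entries in the row of $f_1$ are $O(h_0d^{-1/2})$. After rotation, all absolute row sums are therefore at most $a^{-1}+O(h_0\sqrt{\log s})\le2$. This is the second condition in (3).

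Only one covariate outside $S$ is ever correlated with those in $S$, namely $f_1$ in the group that uses $\pi_0$. Its regression vector on $S$ is $OA^{-1}b_1$, supported on the first $d$ coordinates. The entries are $O(h_0\sqrt{\log s}/d)$, uniformly over tasks. The sum in the first condition of (3) is thus $O(h_0\sqrt{\log s})$, which is at most $1/2$ for large $s$. ∎
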